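\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tf}{\tilde f}
\newcommand{\xo}{x^{\mathrm{out}}}

\title{Undetectable errors in derivative-free trust region methods:\\ sharp limits for noise indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The derivative-free optimizer NOWPAC monitors its own function values in order to stop before evaluation errors of unknown size spoil the result. This paper determines the best worst-case guarantee that an indicator of this kind can give. We consider functions of $n\ge2$ variables with Lipschitz gradients and bounded level sets, and arbitrary errors of size at most $\delta\le1$. The methods are \emph{local}: they sample within a multiple of the trust region radius and enforce the sufficient decrease that a criticality step provides. Suppose that a local method, with any stopping rule, reaches gradient norm $\eps$ on exact data, and that $\delta$ exceeds a constant multiple of $\eps^2$. We prove that the worst-case gradient norm at its output is at least of order $\min\{\delta/\eps,1\}$. On convex problems it is at least of order $\min\{\delta/\eps,\delta^{1/4}\}$, even if the method exploits convexity. A local method with no indicator attains both bounds up to constants, also for Fritz John residuals of constrained problems. A nonlocal change to its radius update recovers the familiar accuracy $O(\eps+\delta^{1/2})$.
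\end{abstract}

\section{Introduction}\label{sec:intro}

Simulation codes return values that contain numerical errors, and the user of a code often does not know how large they are. An optimizer that calls such a code has to decide for itself when to stop trusting it. We study this decision for programs
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad c_i(x)\le0,\quad i=1,\dots,r,
\end{equation}
in which only function values are available, each with an error of at most $\delta$.

Augustin and Marzouk \cite{AM} address this situation in their trust region method NOWPAC. Their analysis asks for errors that vanish faster than the squared trust region radius. For errors that can be neither controlled nor bounded in advance, they propose an indicator that needs no additional evaluations: the run is terminated when the model Hessians grow as the radius shrinks. They note that smooth errors cannot be detected, and they leave the accuracy of the returned design to future work. One might hope that undetectable errors are harmless. Indeed, an error of size $\delta$ with an $L$-Lipschitz gradient on $\R^n$ changes gradients by at most $2\sqrt{L\delta}$. However, an error escapes detection as soon as it looks smooth on the sampled points, and these may fill only a thin tube.

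The accuracy $\sqrt\delta$ is the benchmark in later work on noisy trust region methods. The methods in \cite{BGMT,CBS,LMS,SN} take a bound on the noise, or an estimate of it, as input. Chaudhry and Scheinberg \cite{CS} bound the time at which a derivative-free method first meets a gradient of order $\sqrt\delta$. Sun and Nocedal \cite{SN} also show that, after reaching a region of small gradients, their iterates cannot move far from it as measured by function values. These results do not say how to recognize a good iterate when $\delta$ is unknown. Estimators of the noise level \cite{BBN,MW} rest on a stochastic model of the errors.

Two results from other fields suggest opposite answers. Bakushinskii \cite{Bak} showed that an ill-posed linear problem cannot be regularized, in the worst case, by a rule that ignores the noise level. On the other hand, a signal with bounded second derivative can be differentiated to accuracy $O(\sqrt\delta)$ without knowledge of $\delta$ \cite{Lev}. Seeber and Haimovich \cite{SH} prove that exactness on error-free signals costs only a factor $\sqrt2$ there. Their lower bound is the closest precedent for ours. Like them, we use a noisy problem whose data coincide with those of an error-free one. For trust region methods in fixed dimension, we know of no earlier lower bound of order larger than $\sqrt\delta$ that holds for every stopping rule.

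We prove three results. The first two concern the \emph{local} methods of Assumption~\ref{ass:local}, a class that contains NOWPAC with a positive acceptance threshold and standard interpolation models. Let such a method have accuracy $\eps$ on exact data, let $n\ge2$ and $C\eps^2\le\delta\le1$, and let the level sets have diameter at most $D$, where $C$ and $D$ are sufficiently large constants.

First, the gradient at the output can be of order $\min\{\delta/\eps,1\}$, although every value that the method sees is exactly the value of one convex quadratic. Thus, for small $\eps$, arbitrarily small errors can lead the method from an almost critical point to a point whose gradient is of order one.

Second, and this is our main result, on convex problems the gradient at the output can be of order
\[
\min\{\delta/\eps,\ \delta^{1/4}\}.
\]
Here the true objective and the one suggested by the data are both convex, so testing for convexity does not help.

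Third, both bounds are sharp up to constants that do not depend on $\eps$ or $\delta$. They are attained by a local method that simply stops at a minimal radius. In the worst case, therefore, no indicator improves the order of the error. The cause is locality: visiting the radii in increasing order gives accuracy $O(\eps+\sqrt\delta)$ with the same bound on the number of evaluations.

Section~\ref{sec:framework} defines the problems and methods. Section~\ref{sec:lower} contains the two constructions and their consequences for stopping rules. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:conclusions} discusses the scope of the results. Two auxiliary lemmas are collected in the appendix.

\section{The trust region framework}\label{sec:framework}

In this section we fix the setting and isolate the two properties of a trust region method that the lower bounds use. Norms are Euclidean, $B(x,\rho)$ is the closed ball, and $u_+=\max\{u,0\}$. Lipschitz constants are normalized to one.

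\begin{assumption}\label{ass:problem}
The program \eqref{eq:problem} and the feasible starting point $x_0$ satisfy, for a constant $D\ge1$:
\begin{enumerate}
\item[(a)] $f$ and all $c_i$ have $1$-Lipschitz gradients on $\R^n$;
\item[(b)] $\mathcal L=\{x: f(x)\le f(x_0),\ c_i(x)\le0\text{ for all }i\}$ has diameter at most $D$;
\item[(c)] $f(x)\ge f(x_0)-D^2$ whenever $c_i(x)\le1$ for all $i$.
\end{enumerate}
\end{assumption}

We write $\mathcal P_D$ for this class and $\mathcal C_D$ for the subclass in which $f$ and all $c_i$ are convex. Both include the unconstrained case $r=0$, where (c) follows from (a) and (b). Criticality is measured by the Fritz John residual
\[
\chi(x)=\min_{\lambda\ge0,\ \lambda_0+\dots+\lambda_r=1}\
\Big\|\lambda_0\nabla f(x)+\sum_{i=1}^r\lambda_i\nabla c_i(x)\Big\|+\sum_{i=1}^r\lambda_i|c_i(x)|.
\]
Our lower bounds use $r=0$, in which case $\chi=\|\nabla f\|$.

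An evaluation at $x$ reports $\hat f(x)$ and $\hat c_i(x)$, where $\hat f$ and $\hat c_i$ are fixed functions. The errors have \emph{level} $\delta$ if $|\hat f-f|\le\delta$ and $|\hat c_i-c_i|\le\delta$ on $\R^n$, and $x_0$ is reported as feasible. A method chooses its evaluation points, its stopping time and its output $\xo$ from the values seen so far. Any noise indicator is thus part of the method. The output may be any point of $\R^n$, for instance an earlier iterate.

We number only the accepted steps. So $x_0,x_1,\dots$ are the successive iterates, and $\rho_k>0$ is the radius at which the step from $x_k$ to $x_{k+1}$ is accepted.

\begin{assumption}[Local methods]\label{ass:local}
There are constants $R\ge1$ and $\kappa\in(0,1]$ such that the following holds on every unconstrained problem in $\mathcal C_D$ with exact values.
\begin{enumerate}
\item[(a)] The points evaluated while $x_k$ is the current iterate lie in $B(x_0,R)$ if $k=0$, and in $B(x_k,R\rho_{k-1})$ if $k\ge1$.
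\item[(b)] Each accepted step satisfies $\|x_{k+1}-x_k\|\le\rho_k$ and
\begin{equation}\label{eq:decrease}
f(x_k)-f(x_{k+1})\ge\kappa\rho_k\min\big\{1,\max\{\rho_k,\|\nabla f(x_k)\|\}\big\}.
\end{equation}
\end{enumerate}
\end{assumption}

The number of evaluations is unrestricted. Nothing is assumed about what the method does once the data reveal an error or a lack of convexity.

\begin{lemma}\label{lem:nowpac}
Consider NOWPAC \cite[Algorithm 1]{AM} with acceptance threshold $\eta_0>0$. Suppose that new points are sampled within a fixed multiple of the current radius. Suppose also that the constant $\kappa_{df}$ in the gradient error bound of its fully linear models is uniform over functions with $1$-Lipschitz gradients, as it is for uniformly poised interpolation. Then NOWPAC, with any stopping rule, is local.
\end{lemma}

\begin{proof}
We use the parameter names of \cite{AM}. The radius grows only at an accepted step, and by at most the factor $\gamma_{inc}$. This gives (a).

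Without constraints, the criticality measure of the algorithm is the norm of the model gradient $g$. By \cite[Assumption 3.2(a)]{AM}, an accepted step lowers $f$ by at least $\eta_0\mu_1\rho_k\|g\|$. If $\|g\|>\min\{\eps_c,1\}$, this implies \eqref{eq:decrease}. Otherwise the criticality step has made the model fully linear and has enforced $\rho_k\le\mu\|g\|^{1/q}\le\mu\|g\|$, since $0<q\le1$. Then $\max\{\rho_k,\|\nabla f(x_k)\|\}\le(1+\mu+\kappa_{df}\mu)\|g\|$, and \eqref{eq:decrease} follows again.
\end{proof}

The criticality step used here comes from the general framework of \cite{CSV} and is not specific to NOWPAC. We apply \eqref{eq:decrease} in the following form.

\begin{lemma}\label{lem:step}
Let a step satisfy Assumption~\ref{ass:local}(b) for a convex $f$ with $\|\nabla f(x_k)\|<\kappa$. Then
\[
\rho_k\le\|\nabla f(x_k)\|/\kappa\qquad\text{and}\qquad f(x_k)-f(x_{k+1})\ge\kappa\rho_k\|\nabla f(x_k)\|.
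\]
\end{lemma}

\begin{proof}
By convexity, the decrease is at most $\rho_k\|\nabla f(x_k)\|<\kappa\rho_k$. Hence the minimum in \eqref{eq:decrease} equals its second argument, and both claims follow.
\end{proof}

Fix $R$, $\kappa$ and $x_0$. We say that $f$ \emph{can be disguised as $\tf$ at level $\delta$} if there is a continuous $\hat f$ with $|\hat f-f|\le\delta$ such that every local method evaluates the same points, sees the same values and gives the same output on $\hat f$ as on $\tf$. We call $f$ the true objective and $\tf$ the apparent objective.

\begin{lemma}\label{lem:disguise}
Suppose that $|f-\tf|\le\delta$ at every point that some local method evaluates when given the exact values of $\tf$. Then $f$ can be disguised as $\tf$ at level $\delta$.
\end{lemma}

\begin{proof}
The function $\hat f=f+\max\{-\delta,\min\{\delta,\tf-f\}\}$ equals $\tf$ at all these points. The two runs therefore agree, by induction on the number of evaluations.
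\end{proof}

\section{Errors that no indicator can detect}\label{sec:lower}

Both constructions in this section have two parts. We first choose an apparent objective that confines every local method to a thin tube. We then tilt the function across the tube, which changes its gradient much more than its sampled values. Section~\ref{sec:general} does this for general objectives, Section~\ref{sec:convex} does it while preserving convexity, and Section~\ref{sec:rules} draws the consequences.

Throughout, $n\ge2$, points are written as $x=(t,y)\in\R\times\R^{n-1}$, and $e_1$ is the first unit vector of $\R^{n-1}$.

\subsection{General smooth objectives}\label{sec:general}

Without convexity, a straight tube suffices.

\begin{theorem}\label{thm:general}
There are constants $c>0$ and $C,D_0\ge1$, depending only on $R$ and $\kappa$, with the following property. Let $D\ge D_0$, $\eps>0$ and $C\eps^2\le\delta\le1$. Then there are a point $x_0$, a strictly convex quadratic $\tf$ and a function $f\in C^\infty$, both defining unconstrained problems in $\mathcal P_D$, such that
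\begin{enumerate}
\item[(a)] $f$ can be disguised as $\tf$ at level $\delta$;
\item[(b)] $\|\nabla\tf(x)\|\le\eps$ implies $\|\nabla f(x)\|\ge c\min\{\delta/\eps,1\}$;
\item[(c)] $\|\nabla f(x_0)\|\le\sqrt\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $T=R+2$, $x_0=(T,0)$ and
\[
\tf(t,y)=\tfrac\eps2t^2+\tfrac14\|y\|^2 .
\]
For large $C$ we have $\eps\le\frac12$ and $\eps T^2<\kappa^2$. The iterates $x_k=(t_k,y_k)$ of a local method on $\tf$ satisfy $\tf(x_k)\le\eps T^2/2$. Hence $|t_k|\le T$ and $\|\nabla\tf(x_k)\|^2\le\tf(x_k)<\kappa^2$, so Lemma~\ref{lem:step} applies to every step.

If $\|y_k\|\ge2T\eps/\kappa$, the step lowers $\tf$ by at least $\kappa\rho_k\|y_k\|/2\ge T\eps\rho_k$. The term $\eps t^2/2$ decreases by at most $T\eps\rho_k$, so $\|y_{k+1}\|\le\|y_k\|$. If $\|y_k\|<2T\eps/\kappa$, then $\|\nabla\tf(x_k)\|\le2T\eps/\kappa$ and $\rho_k\le2T\eps/\kappa^2$. By induction, and by Lemma~\ref{lem:step} once more,
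\[
\|y_k\|\le4T\eps/\kappa^2\qquad\text{and}\qquad\rho_k\le3T\eps/\kappa^3\qquad\text{for all }k.
\]
With $W=7RT/\kappa^3$, Assumption~\ref{ass:local}(a) shows that every evaluated point satisfies
\begin{equation}\label{eq:slab}
t\ge2\qquad\text{or}\qquad\|y\|\le W\eps .
\end{equation}

Fix a $C^\infty$ function $\sigma:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Define
\[
f(t,y)=\tf(t,y)+g\,\sigma(t)\sin\langle e_1,y\rangle,\qquad g=g_0\min\{\delta/\eps,1\},
\]
where $g_0\le1/W$ is so small that the Hessian of the added term has norm at most $\frac12$. Then $\nabla f$ is $1$-Lipschitz. The level sets of $f$ and $\tf$ lie in $\{|t|\le T,\ \|y\|^2\le T^2+4\}$, so we may take $D_0=4T$.

On the set \eqref{eq:slab} we have $|f-\tf|\le gW\eps\le\delta$, and Lemma~\ref{lem:disguise} gives (a). If $\|\nabla\tf(x)\|\le\eps$, then $|t|\le1$ and $\|y\|\le2\eps\le1$. The derivative of $f$ in the direction $(0,e_1)$ is then at least $g/2-\eps$. Since $g\ge g_0\sqrt C\,\eps$, this is at least $g/4$ for large $C$, which proves (b). Finally, $\|\nabla f(x_0)\|=T\eps\le\sqrt\delta$ if $C\ge T^2$.
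\end{proof}

In this example $\tf$ itself interpolates all the data. Every minimum-Frobenius-norm model therefore has a Hessian of Frobenius norm at most $\|\nabla^2\tf\|_F$, however small the radius. The blow-up that the indicator of \cite{AM} looks for never occurs.

\begin{remark}\label{rem:forcing}
The qualitative conclusion needs less than \eqref{eq:decrease}. Suppose that accepted steps only lower the objective by $\varphi(\rho_k)$, where $\varphi$ is positive and nondecreasing, as in direct search with sufficient decrease. Then $\|y_k\|^2\le2\eps T^2$ and $\varphi(\rho_k)\le\eps T^2/2$. For any $\delta>0$ and all sufficiently small $\eps$, every evaluated point thus has $t\ge2$ or $\|y\|\le\delta$. The construction then works with $g=g_0$.
\end{remark}

\subsection{Convex objectives}\label{sec:convex}

A smooth convex function has constant gradient along any segment on which it is constant, so a flat straight tube cannot be tilted. A curved level line leaves more room: the gradient can grow along it from $\gamma$ to order $\sqrt\gamma$ within a bounded distance.

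We therefore use a curved valley with two parts. In the upper part, the slope and the width of the tube are of order $\gamma$. There we introduce a tilt of order $\gamma$, at the price of errors of order $\gamma^2$. In the lower part, the slope and the width are of order $\eps$. There we raise the tilt to order $g\le\sqrt\gamma$, at the price of errors of order $g\eps$. The valley has a rounded V-shaped cross section, which allows it to be narrow, curved and convex at once.

We fix the constants
\[
M=3/\kappa,\quad A=96M^2,\quad K=2M^2,\quad W_0=A+2MK,\quad W=W_0+2MRK,
\]
and $T=R+128(4MR+1)$. Let
\[
\psi(t)=\sqrt{1+t^2},\qquad z(x)=My-\psi(t)e_1,\qquad d(x)=\|z(x)\|.
\]
Note that $|\psi'|\le1$, that $\psi''=\psi^{-3}\le1$, and that $z$ is $2M$-Lipschitz. The floor of the valley is the curve $\Gamma=\{d=0\}$, and the starting point is $x_0=(T,y_0)\in\Gamma$.

Let $H_w$ be the Huber function, $H_w(u)=u^2/(2w)$ for $0\le u\le w$ and $H_w(u)=u-w/2$ for $u\ge w$. Put $P(u)=H_1(u_+)$. For parameters
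\begin{equation}\label{eq:range}
0<\eps\le\gamma\le1/(2W)
\end{equation}
we define the apparent objective by
\begin{equation}\label{eq:apparent}
v_w(x)=2\psi(t)+H_w(d(x)),\qquad
\tf(x)=\gamma P\big(v_{A\gamma}(x)-12\big)+2\eps\,v_{A\eps}(x).
\end{equation}
With $\omega(x)=\gamma P'(v_{A\gamma}(x)-12)\in[0,\gamma]$ and $\xi_w=z/\max\{w,\|z\|\}$, the gradients are
\begin{equation}\label{eq:gradient}
\nabla\tf=\omega\nabla v_{A\gamma}+2\eps\nabla v_{A\eps},\qquad
\nabla v_w=\big((2-\langle e_1,\xi_w\rangle)\psi'(t),\ M\xi_w\big).
\end{equation}
The weight $\omega$ distinguishes the two parts of the valley:
\begin{equation}\label{eq:parts}
\omega(x)=\gamma\ \text{ if }\psi(t)\ge7,\qquad\omega(x)=0\ \text{ if }\psi(t)\le5\text{ and }d(x)\le1 .
\end{equation}
Lemma~\ref{lem:properties} in the appendix shows that $\tf$ defines a problem in $\mathcal C_D$ for $D\ge7T$, which we assume from now on. We begin by locating the evaluated points.

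\begin{lemma}\label{lem:tube}
Let a local method run on the exact values of \eqref{eq:apparent}. Every evaluated point $x\notin B(x_0,R)$ satisfies $d(x)\le W\gamma$. If also $\psi(t)\le3$, then $d(x)\le W\eps$.
\end{lemma}

\begin{proof}
Write $d_k=d(x_k)$, $\psi_k=\psi(t_k)$ and $\omega_k=\omega(x_k)$. By \eqref{eq:gradient} and \eqref{eq:range},
\[
\|\nabla\tf(x_k)\|\le2M(\omega_k+2\eps)\le6M\gamma<\kappa .
\]
Since $K=6M/\kappa$, Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:radii}
\rho_k\le K\gamma\ \text{ for all }k,\qquad\rho_k\le K\eps\ \text{ if }\omega_k=0 .
\end{equation}

We claim that steps taken outside the rounded floor move towards $\Gamma$:
\begin{equation}\label{eq:wall}
d_{k+1}\le d_k-\rho_k\qquad\text{if }d_k\ge A\gamma,\text{ or if }\omega_k=0\text{ and }d_k\ge A\eps .
\end{equation}
In both cases, each $v_w$ that has a nonzero weight in \eqref{eq:gradient} satisfies $w\le d_k$, so that $H_w'(d_k)=1$ and $\xi_w=z/\|z\|$. Thus $\|\nabla\tf(x_k)\|\ge M(\omega_k+2\eps)$. Lemma~\ref{lem:step} and the convexity of $P$ and $H_w$ now yield
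\[
3(\omega_k+2\eps)\rho_k\le\tf(x_k)-\tf(x_{k+1})\le(\omega_k+2\eps)(2\rho_k+d_k-d_{k+1}),
\]
which is \eqref{eq:wall}.

If $d_k<A\gamma$, then $d_{k+1}\le A\gamma+2M\rho_k\le W_0\gamma$. Together with \eqref{eq:wall} and $d_0=0$, this shows that $d_k\le W_0\gamma\le\frac12$ for all $k$. Next we prove by induction that
\begin{equation}\label{eq:invariant}
d_k\le W_0\eps+(\psi_k-4)_+ .
\end{equation}
This holds for $k=0$. If $\psi_k>5$, then $\psi_{k+1}-4\ge1-K\gamma\ge\frac12\ge d_{k+1}$. If $\psi_k\le5$, then $\omega_k=0$ by \eqref{eq:parts}, and there are two cases. For $d_k\ge A\eps$, the left side of \eqref{eq:invariant} decreases by at least $\rho_k$ and the right side by at most $\rho_k$. For $d_k<A\eps$, \eqref{eq:radii} gives $d_{k+1}\le W_0\eps$.

Now let $x$ be evaluated while $x_k$ is current, with $k\ge1$. Then $d(x)\le d_k+2MR\rho_{k-1}\le W\gamma$. If $\psi(t)\le3$, then $\psi_k$ and $\psi_{k-1}$ are at most $3+(R+1)K\gamma\le4$. Hence $d_k\le W_0\eps$ and $\rho_{k-1}\le K\eps$, and so $d(x)\le W\eps$.
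\end{proof}

We turn to the true objective. Let $g$ satisfy $\gamma\le g\le\sqrt\gamma$. Put $C_1=3072M$, $\nu=1/(4C_1^2)$ and $\tau(u)=\min\{1,(1-u)_+\}$. The tilt is the vector field
\[
N(t)=m(t)\,(\psi'(t),-Me_1),\qquad
m(t)=\nu\big[\gamma\,\tau(\psi(t)-7)+g\,\tau(\psi(t)-2)\big].
\]
It is normal to $\Gamma$. It vanishes where $\psi(t)\ge8$, and in particular on $B(x_0,R)$. The next lemma shows that it is compatible with convexity. For a differentiable function $F$ we write
\[
\beta_F(x,x')=F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle .
\]

\begin{lemma}\label{lem:tilt}
There is a convex function $f$ with $1$-Lipschitz gradient such that $f(x)=\tf(x)$ and $\nabla f(x)=\nabla\tf(x)+N(t)$ for all $x\in E:=\Gamma\cup B(x_0,R)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:extension}, it suffices to show for $x=(t,y)$ and $x'=(t',y')$ in $E$ that
\begin{equation}\label{eq:goal}
\Lambda:=\beta_{\tf}(x,x')-\langle N(t'),x-x'\rangle
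\ \ge\ \|\nabla\tf(x)-\nabla\tf(x')\|^2+\|N(t)-N(t')\|^2 .
\end{equation}

We first prove that
\begin{equation}\label{eq:side}
-\langle N(t'),x-x'\rangle\ge\tfrac12m(t')\beta_\psi(t,t').
\end{equation}
We may assume that $m(t')>0$, so that $\psi(t')<8$ and $x'\in\Gamma$. The function $b(x)=\psi(t)-M\langle e_1,y\rangle$ vanishes on $\Gamma$, and $N=m\nabla b$. Hence the left side of \eqref{eq:side} equals $m(t')(\beta_\psi(t,t')-b(x))$. This settles the case $x\in\Gamma$. If $x\in B(x_0,R)$, then $b(x)\le2MR$. Moreover $|\psi'(t')|\le\sqrt{63/64}\le1-1/128$, and so
\[
\beta_\psi(t,t')=\psi(t)-t\psi'(t')-1/\psi(t')\ge t/128-1\ge4MR .
\]
Thus \eqref{eq:side} holds in this case too.

Lemma~\ref{lem:properties}(a) gives $\beta_{\tf}(x,x')\ge\omega(x')\beta_\psi(t,t')$. We have $\omega(x')=\gamma$ if $\psi(t')\ge7$, and $m(t')\ge\nu\gamma$ if $\psi(t')\le7$. With \eqref{eq:side}, it follows that
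\begin{equation}\label{eq:split}
\Lambda\ge\tfrac12\beta_{\tf}(x,x')+\tfrac12\nu\gamma\,\beta_\psi(t,t').
\end{equation}

Recall that $\beta_F(x,x')\ge\|\nabla F(x)-\nabla F(x')\|^2/(2L)$ for a convex $F$ with $L$-Lipschitz gradient. Since $\nabla\tf$ is $\frac14$-Lipschitz, the first term in \eqref{eq:split} is at least $\|\nabla\tf(x)-\nabla\tf(x')\|^2$.

For the second term, $|m|$ and the Lipschitz constant of $m$ are at most $2\nu g$. So $N$ is Lipschitz with constant $6M\nu g$. On the support of $N$ we have $\psi''\ge8^{-3}$, and therefore $\|N'\|\le C_1\nu g\,\psi''$ almost everywhere. Integrating, and using $g^2\le\gamma$, we obtain
\[
\|N(t)-N(t')\|^2\le C_1^2\nu^2g^2|\psi'(t)-\psi'(t')|^2
\le2C_1^2\nu^2\gamma\,\beta_\psi(t,t')=\tfrac12\nu\gamma\,\beta_\psi(t,t').
\]
This proves \eqref{eq:goal}.
\end{proof}

It remains to choose $\gamma$ and $g$.

\begin{theorem}\label{thm:convex}
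There are constants $c>0$ and $C,D_0\ge1$, depending only on $R$ and $\kappa$, with the following property. Let $D\ge D_0$, $\eps>0$ and $C\eps^2\le\delta\le1$. Then there are a point $x_0$ and convex functions $\tf$ and $f$, both defining unconstrained problems in $\mathcal C_D$, such that
\begin{enumerate}
\item[(a)] $f$ can be disguised as $\tf$ at level $\delta$;
\item[(b)] $\|\nabla\tf(x)\|\le\eps$ implies $\|\nabla f(x)\|\ge c\min\{\delta/\eps,\delta^{1/4}\}$;
\item[(c)] $\|\nabla f(x_0)\|\le\sqrt\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta=\min\{1/(5W^2),\ \nu/(4A+2)\}$, $C=\eta^{-4}$ and $D_0=7T$. Set
\[
\gamma=\eta^2\sqrt\delta,\qquad g=\eta\min\{\delta/\eps,\delta^{1/4}\}.
\]
Then \eqref{eq:range} holds and $g^2\le\gamma$. The minimum defining $g$ is at least $\sqrt\delta$, so $\eps\le\gamma\le\eta g$. Take $\tf$ from \eqref{eq:apparent} and $f$ from Lemma~\ref{lem:tilt}. Both define problems in $\mathcal C_D$ by Lemma~\ref{lem:properties}(a,c).

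For any $x$, the point of $\Gamma$ with the same coordinate $t$ is at distance $d(x)/M$. At that point $f-\tf$ has value zero and gradient $N(t)$. Since $\nabla(f-\tf)$ is $2$-Lipschitz and $m\le\|N\|\le2Mm$,
\begin{equation}\label{eq:taylor}
|f(x)-\tf(x)|\le2m(t)d(x)+d(x)^2,\qquad\|\nabla f(x)-\nabla\tf(x)\|\ge m(t)-2d(x).
\end{equation}

Consider a point $x$ that a local method evaluates on $\tf$. If $x\in B(x_0,R)$, then $f(x)=\tf(x)$. Otherwise we use Lemma~\ref{lem:tube} and \eqref{eq:taylor}. For $\psi(t)>3$ we have $m(t)\le\gamma$ and $d(x)\le W\gamma$, so
\[
|f(x)-\tf(x)|\le3W^2\gamma^2\le\delta .
\]
For $\psi(t)\le3$ we have $m(t)\le2g$ and $d(x)\le W\eps$, so
\[
|f(x)-\tf(x)|\le5W^2g\eps\le\delta .
\]
Lemma~\ref{lem:disguise} gives (a).

If $\|\nabla\tf(x)\|\le\eps$, then $\psi(t)\le2$ and $d(x)\le A\eps$ by Lemma~\ref{lem:properties}(b). Hence $m(t)\ge\nu g$, and \eqref{eq:taylor} gives
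\[
\|\nabla f(x)\|\ge\nu g-(2A+1)\eps\ge\nu g/2 .
\]
This is (b) with $c=\nu\eta/2$. Finally, $\|\nabla f(x_0)\|=\|\nabla\tf(x_0)\|\le6M\gamma\le\sqrt\delta$.
\end{proof}

\subsection{Consequences for stopping rules}\label{sec:rules}

By part (c) of the two theorems, the starting point already has the benchmark accuracy $\sqrt\delta$. A method that is reliable on exact data must nevertheless give it up.

\begin{corollary}\label{cor:rules}
Let $n\ge2$. There are constants $c>0$ and $C,D_0\ge1$, depending only on $R$ and $\kappa$, such that every local method has the following properties for $D\ge D_0$.
\begin{enumerate}
\item[(a)] Suppose that it returns a point with gradient norm at most $\eps>0$ on every unconstrained problem in $\mathcal C_D$ with exact values. If $C\eps^2\le\delta\le1$, then the worst case of $\chi(\xo)$ under errors of level $\delta$ is at least
\[
c\min\{\delta/\eps,1\}\ \text{ on }\mathcal P_D\qquad\text{and}\qquad c\min\{\delta/\eps,\delta^{1/4}\}\ \text{ on }\mathcal C_D .
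\]
\item[(b)] Suppose instead that it runs forever, and that the gradient at its current iterate tends to zero on those exact problems. For each $\delta\in(0,1]$ there is a problem in $\mathcal P_D$, with errors of level $\delta$, on which the current iterate eventually always has $\chi\ge c$. There is also one in $\mathcal C_D$ on which it eventually always has $\chi\ge c\,\delta^{1/4}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In Theorems~\ref{thm:general} and \ref{thm:convex}, the run on the reported values equals the run on $\tf$. In case (a), its output therefore satisfies $\|\nabla\tf(\xo)\|\le\eps$, and part (b) of the theorems applies. In case (b), use the theorems with $\eps=\delta/C$.
\end{proof}

The problems and the errors depend on the method only through $R$ and $\kappa$. The same argument therefore applies to a randomized method that is local for every outcome of its random choices. If it is $\eps$-accurate on exact data with probability at least $p$, then the error in (a) occurs with probability at least $p$.

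\section{Matching upper bounds}\label{sec:upper}

We now show that a method with no indicator attains the bounds of Corollary~\ref{cor:rules}(a), and that a nonlocal variant avoids them. Constraints are allowed in this section. The step is a finite-difference version of the feasible direction step of Topkis and Veinott \cite{TV}. The stopping test of the nonlocal variant follows the idea of a minimum at all scales from implicit filtering \cite{GK}.

For a point $x$, define
\[
\Psi_x(u)=\max\{f(u)-f(x),\,c_1(u),\dots,c_r(u)\},\qquad\Theta(x)=-\inf_u\Psi_x(u).
\]
Let $\hat\Psi_x$ be the same expression with the reported functions. Given $\eps\in(0,1]$, we use the radii $h_j=2^j\eps/(3\sqrt n)$ for $j=0,\dots,J$, where $J$ is maximal with $h_J\le1$.

\medskip
\noindent\textbf{Algorithm 1.} Start at $x=x_0$. A \emph{trial} with radius $h$ consists of three steps.
\begin{enumerate}
\item Compute the forward difference gradients $g_0,\dots,g_r$ of $\hat f,\hat c_1,\dots,\hat c_r$ at $x$ with increment $h$.
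\item Minimize $\hat\ell(s)=\max\{\langle g_0,s\rangle,\ \hat c_i(x)+\langle g_i,s\rangle\ (1\le i\le r)\}$ over $\|s\|\le h$. Let $s$ be a minimizer and $\theta=-\hat\ell(s)$.
\item If $\theta\ge h^2$ and $\hat\Psi_x(x+s)\le-\theta/2$, replace $x$ by $x+s$. Otherwise the trial \emph{fails}.
\end{enumerate}
Trials with $h=h_j$ are repeated according to one of two schedules.
\begin{itemize}
\item \emph{Downward.} Start with $j=J$. Keep $j$ after an accepted step and lower it by one after a failure. Return $x$ after a failure with $j=0$.
\item \emph{Upward.} Start with $j=0$. Reset $j$ to $0$ after an accepted step and raise it by one after a failure. Return $x$ after a failure with $j=J$.
\end{itemize}

Every iterate is reported as feasible, and so it satisfies $c_i(x)\le\delta$. The following lemma bounds its residual in two ways.

\begin{lemma}\label{lem:failure}
Under Assumption~\ref{ass:problem} and errors of level $\delta$, let $x$ be an iterate and let $0<h\le1$. Then
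\begin{equation}\label{eq:gap}
h\chi(x)\le\Theta(x)+h^2/2+2\delta .
\end{equation}
If the trial at $x$ with radius $h$ fails, then
\begin{equation}\label{eq:failure}
\chi(x)\le\sqrt n\,(3h+14\delta/h).
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell(s)=\max\{\langle\nabla f(x),s\rangle,\ c_i(x)+\langle\nabla c_i(x),s\rangle\ (1\le i\le r)\}$. The minimax theorem and the inequality $-c_i(x)\ge h|c_i(x)|-2\delta$ give
\begin{equation}\label{eq:dual}
-\min_{\|s\|\le h}\ell(s)
=\min_\lambda\Big(h\Big\|\lambda_0\nabla f(x)+\sum_{i=1}^r\lambda_i\nabla c_i(x)\Big\|-\sum_{i=1}^r\lambda_ic_i(x)\Big)
\ge h\chi(x)-2\delta ,
\end{equation}
where $\lambda$ ranges over the unit simplex. Since $\Psi_x(x+s)\le\ell(s)+h^2/2$ for $\|s\|\le h$, we obtain \eqref{eq:gap}.

Each $g_i$ differs from the corresponding true gradient by at most $\sqrt n(h/2+2\delta/h)$. For $\|s\|\le h$, the value $\hat\ell(s)$ is therefore within $Q=\sqrt n(h^2+4\delta)$ of both $\ell(s)$ and $\hat\Psi_x(x+s)$. Hence the step is accepted whenever $\theta\ge2Q$. After a failure, the left side of \eqref{eq:dual} is thus at most $3Q$, which gives \eqref{eq:failure}.
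\end{proof}

\begin{theorem}\label{thm:upper}
Apply Algorithm 1 to a problem in $\mathcal P_D$ with errors of level $\delta\in[0,1]$. With either schedule it stops after $O(n^2D^2\eps^{-2})$ evaluations at a point with $c_i(\xo)\le\delta$ for all $i$. Moreover, for a constant $C'$ depending only on $n$ and $D$:
\begin{enumerate}
\item[(a)] The downward schedule is local, with $R=1$ and $\kappa=1/(2+\sqrt n)$. It gives
\[
\chi(\xo)\le\eps+C'\min\{\delta/\eps,1\}\ \text{ on }\mathcal P_D,\qquad
\chi(\xo)\le\eps+C'\min\{\delta/\eps,\delta^{1/4}\}\ \text{ on }\mathcal C_D .
\]
\item[(b)] The upward schedule gives $\chi(\xo)\le\eps+31\sqrt{n\delta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The reported objective decreases by at most $D^2+2$ in total. A step accepted with radius $h_j$ lowers it by at least $h_j^2/2\ge(j+1)h_0^2/2$. In the upward schedule, exactly $j$ failures immediately precede such a step. In the downward schedule there are $J+1$ failures altogether. So both make at most $J+1+2(D^2+2)/h_0^2$ trials, each with at most $n+1$ new evaluations.

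Some radius $h_j$ satisfies $h_j\le\max\{h_0,\sqrt\delta\}\le2h_j$. In both schedules a trial with this radius fails at some iterate $x'$, and \eqref{eq:failure} gives
\begin{equation}\label{eq:good}
\chi(x')\le\eps+31\sqrt{n\delta}.
\end{equation}
In the upward schedule we may take $x'=\xo$. This proves (b).

Consider the downward schedule. Its radius never grows, so Assumption~\ref{ass:local}(a) holds with $R=1$. On an exact unconstrained problem, an accepted step lowers $f$ by at least $h\|g_0\|/2$. Here $h\le\|g_0\|$ and $\|\nabla f(x)\|\le(1+\sqrt n/2)\|g_0\|$, which gives \eqref{eq:decrease}.

The last failure has radius $h_0$, so \eqref{eq:failure} yields $\chi(\xo)\le\eps+42n\delta/\eps$. For every iterate $x$ we have $f(\xo)\le f(x)+2\delta$, and hence
\begin{equation}\label{eq:monotone}
\Theta(\xo)\le\Theta(x)+2\delta .
\end{equation}
Since $\Theta(x_0)\le D^2$, inequality \eqref{eq:gap} with $h=1$ gives $\chi(\xo)\le D^2+5$. This proves the bound on $\mathcal P_D$.

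Now let the problem be convex. If $\delta\le\eps^2$, then $\delta/\eps\le\delta^{1/4}$ and nothing remains to be shown. For $\delta>\eps^2$ we claim that
\begin{equation}\label{eq:convexgap}
\Theta(\xo)\le100D\sqrt{n\delta}.
\end{equation}
If $\Theta(x_0)\le\delta$, this follows from \eqref{eq:monotone}. Otherwise there is a point $p$ with $\Psi_{x_0}(p)<-\delta$. By convexity, the map $u\mapsto(2p+u)/3$ sends $S=\{\Psi_{x_0}\le2\delta\}$ into $\mathcal L$. So $S$ has diameter at most $3D$. It contains $x'$ and every $u$ with $\Psi_{x'}(u)<0$. Averaging the linearizations at $x'$ with the multipliers that define $\chi(x')$ gives
\[
\Psi_{x'}(u)\ge-\max\{1,\|u-x'\|\}\,\chi(x').
\]
Thus $\Theta(x')\le3D\chi(x')$, and \eqref{eq:convexgap} follows from \eqref{eq:good} and \eqref{eq:monotone}. Finally, \eqref{eq:gap} with $h=\delta^{1/4}$ gives $\chi(\xo)\le(100D\sqrt n+3)\delta^{1/4}$.
\end{proof}

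\section{Conclusions}\label{sec:conclusions}

For local methods that are $\eps$-accurate on exact data, in dimension at least two and in the range $C\eps^2\le\delta\le1$, we have found the order of the best possible worst-case error. It is $\min\{\delta/\eps,1\}$ in general and $\min\{\delta/\eps,\delta^{1/4}\}$ under convexity. A run may pass through a point of accuracy $O(\sqrt\delta)$, as in \eqref{eq:good}, but no rule based on its data can always select such a point. To guarantee that accuracy at every noise level, a method has to leave the class of local methods. The upward schedule does so by testing large radii after short steps.

The lower bounds use deterministic, strongly correlated errors and ill-conditioned apparent objectives. They do not conflict with the good performance that \cite{AM} reports for independent random errors. They also do not cover methods that accept any decrease and let the radius grow in flat regions. We have not optimized the constants or their dependence on $n$ and $D$. A natural next question is the sharp dependence on the condition number when the true and the apparent objective must both be strongly convex.

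\appendix
\section{Auxiliary lemmas}

The first lemma is a known extension theorem. It is proved for finite sets in \cite{THG} and for arbitrary sets in \cite{ALM}.

\begin{lemma}\label{lem:extension}
Let $E\subseteq\R^n$ be nonempty, and let $\phi:E\to\R$ and $G:E\to\R^n$ satisfy
\[
\phi(x)-\phi(x')-\langle G(x'),x-x'\rangle\ge\tfrac12\|G(x)-G(x')\|^2\qquad\text{for all }x,x'\in E .
\]
Then there is a convex function $f:\R^n\to\R$ with $1$-Lipschitz gradient such that $f=\phi$ and $\nabla f=G$ on $E$.
\end{lemma}

The second lemma collects the properties of the apparent objective of Section~\ref{sec:convex}.

\begin{lemma}\label{lem:properties}
Under \eqref{eq:range}, the function $\tf$ in \eqref{eq:apparent} has the following properties.
\begin{enumerate}
\item[(a)] It is convex, its gradient is $\frac14$-Lipschitz, and $\beta_{\tf}(x,x')\ge\omega(x')\beta_\psi(t,t')$.
\item[(b)] If $\|\nabla\tf(x)\|\le\eps$, then $\psi(t)\le2$ and $d(x)\le A\eps$.
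\item[(c)] Let a differentiable convex function $F$ have the same values and gradients as $\tf$ on $B(x_0,R)$ and at $(-T,y_0)$. Then $\{F\le F(x_0)\}$ has diameter at most $7T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function
\[
v_w(x)-\psi(t)=\max_{\|\xi\|\le1}\Big[(1-\langle e_1,\xi\rangle)\psi(t)+M\langle\xi,y\rangle-\tfrac w2\|\xi\|^2\Big]
\]
is a maximum of convex functions. Hence $v_w$ is convex and $\beta_{v_w}(x,x')\ge\beta_\psi(t,t')$. Since $P$ is convex and nondecreasing, $\tf$ is convex and $\beta_{\tf}(x,x')\ge\omega(x')\beta_{v_{A\gamma}}(x,x')$.

The vector $\xi_w$ is the projection of $z/w$ onto the unit ball, so it is $(2M/w)$-Lipschitz in $x$. The Jacobian of $z$ has norm at most $2M$ and is $1$-Lipschitz. Thus $\nabla v_w$ is Lipschitz with constant $3+4M^2/w$. Also $\|\nabla v_w\|\le2M$ by \eqref{eq:gradient}, so $\omega$ is $2M\gamma$-Lipschitz. The Lipschitz constant of $\nabla\tf$ is therefore at most
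\[
4M^2\gamma+\gamma\Big(3+\frac{4M^2}{A\gamma}\Big)+2\eps\Big(3+\frac{4M^2}{A\eps}\Big)\le\frac18+5M^2\gamma\le\frac14 .
\]

(b) In \eqref{eq:gradient}, the $t$-components of the two terms of $\nabla\tf$ have the same sign, and their $y$-components are nonnegative multiples of $z$. Hence
\[
|\partial_t\tf|\ge2\eps|\psi'(t)|,\qquad\|\nabla_y\tf\|\ge2\eps M\min\{1,d(x)/(A\eps)\}.
\]
If $\|\nabla\tf(x)\|\le\eps$, then $d(x)\le A\eps$ and $|\psi'(t)|\le\frac12$. The latter gives $\psi(t)\le2/\sqrt3$.

(c) If $F(x)\le F(x_0)\le F(x')$, convexity gives $\langle\nabla F(x'),x-x'\rangle\le0$. Taking $x'=(\pm T,y_0)$ and using \eqref{eq:gradient}, we find $|t|\le T$. Now take $x'=(T,y_0+u)$ with $\|u\|=1$. At this point $\xi_{A\gamma}=\xi_{A\eps}=u$, and so
\[
M(\langle u,y-y_0\rangle-1)\le3|t-T|\le6T .
\]
As $M\ge3$ and $u$ is arbitrary, $\|y-y_0\|\le2T+1$. The diameter is thus at most $6T+2\le7T$.
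\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} F.~Augustin and Y.~M. Marzouk, \emph{NOWPAC: A provably convergent derivative-free nonlinear optimizer with path-augmented constraints}, arXiv:1403.1931.

\bibitem{ALM} D.~Azagra, E.~Le~Gruyer, and C.~Mudarra, \emph{Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces}, J. Funct. Anal., 274 (2018), pp.~3003--3032.

\bibitem{Bak} A.~B. Bakushinskii, \emph{Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion}, USSR Comput. Math. Math. Phys., 24 (1984), pp.~181--182.

\bibitem{BGMT} S.~Bellavia, G.~Gurioli, B.~Morini, and Ph.~L. Toint, \emph{The impact of noise on evaluation complexity: The deterministic trust-region case}, arXiv:2104.02519.

\bibitem{BBN} A.~S. Berahas, R.~H. Byrd, and J.~Nocedal, \emph{Derivative-free optimization of noisy functions via quasi-Newton methods}, arXiv:1803.10173.

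\bibitem{CBS} L.~Cao, A.~S. Berahas, and K.~Scheinberg, \emph{First- and second-order high probability complexity bounds for trust-region methods with noisy oracles}, arXiv:2205.03667.

\bibitem{CS} A.~Chaudhry and K.~Scheinberg, \emph{On complexity of model-based derivative-free methods}, arXiv:2510.14935.

\bibitem{CSV} A.~R. Conn, K.~Scheinberg, and L.~N. Vicente, \emph{Introduction to Derivative-Free Optimization}, SIAM, Philadelphia, 2009.

\bibitem{GK} P.~Gilmore and C.~T. Kelley, \emph{An implicit filtering algorithm for optimization of functions with many local minima}, SIAM J. Optim., 5 (1995), pp.~269--285.

\bibitem{LMS} J.~Larson, M.~Menickelly, and J.~Shi, \emph{A novel noise-aware classical optimizer for variational quantum algorithms}, arXiv:2401.10121.

\bibitem{Lev} A.~Levant, \emph{Robust exact differentiation via sliding mode technique}, Automatica, 34 (1998), pp.~379--384.

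\bibitem{MW} J.~J. Mor\'e and S.~M. Wild, \emph{Estimating computational noise}, SIAM J. Sci. Comput., 33 (2011), pp.~1292--1314.

\bibitem{SH} R.~Seeber and H.~Haimovich, \emph{Optimal robust exact differentiation via linear adaptive techniques}, arXiv:2111.12638.

\bibitem{SN} S.~Sun and J.~Nocedal, \emph{A trust region method for the optimization of noisy functions}, arXiv:2201.00973.

\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur, \emph{Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Math. Program., 161 (2017), pp.~307--345.

\bibitem{TV} D.~M. Topkis and A.~F. Veinott, Jr., \emph{On the convergence of some feasible direction algorithms for nonlinear programming}, SIAM J. Control, 5 (1967), pp.~268--279.

\end{thebibliography}
\end{document}
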